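# Minimum Cover Traffic by a Change of Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

A steward who publishes exact stock counts can hide individual servings by making additional ones. Valech showed that, for one batch of binary choices with unconstrained standby staffing, a capped additive mechanism minimizes every upper tail of the added servings among feasible $(\epsilon,\delta)$-private mechanisms. The main step is the privacy of that mechanism, originally proved by ordering likelihood ratios and locating the worst events. We replace this step with a change of variable in the uniform seed. The map that bounds every competing mechanism also pairs seeds that give the same total on adjacent inputs. It omits length $\delta$ on each side and has slopes $e^{\pm\epsilon}$, which gives privacy directly. The proof is self-contained and treats all $\epsilon\ge0$ and $0\le\delta<1$ as one case.

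**CCS Concepts**

• Security and privacy → Privacy-preserving protocols.

**Keywords**

differential privacy, cover traffic, one-sided noise, randomness alignment

## 1 Introduction

An audited total can be raised by extra activity, but it cannot be lowered. In Valech's catering model [8], employees privately take or decline a second doughnut. A steward conceals their choices by serving further doughnuts to standby diners. The main theorem of that paper identifies one rule whose standby service is stochastically smallest at every input.

The theorem has two parts. A short induction bounds the probability of a small total by the iterates of a piecewise linear map $T$. One must then show that the mechanism meeting all these bounds is private. This is the harder part, because the bounds concern thresholds and privacy concerns arbitrary events. The original proof uses concavity of $T$ to order the ratios of successive noise probabilities. It deduces that the worst events are a prefix and a suffix, and checks each. It also verifies that the iterates reach one, passes through the cap by post-processing, and treats $\delta=0$ separately.

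We keep the induction and remove these other steps. Our observation is that $T$ can be applied to the steward's random seed. Seed $v<1-\delta$ with $q+1$ takers produces the same total as seed $T(v)$ with $q$ takers. Probabilities are lengths of sets of seeds, so both privacy inequalities follow from the endpoints and slopes of $T$, for every event at once.

## 2 Setting

### 2.1 Servings and totals

We use the model of [8]. An input is a vector $d\in\{0,1\}^K$ of employee choices, with count $q=\sum_i d_i$. From a reserve of $B\ge K$ doughnuts, the steward restores the $q$ that were taken and serves a whole number $U\ge0$ to standby diners. The published stock counts carry the same information as the total $W=q+U$.

Standby staffing is unconstrained. A *feasible mechanism* is therefore any assignment, to each $d$, of a law for an integer $W$ with $q\le W\le B$. The law may depend on all of $d$.

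### 2.2 Privacy requirement

Fix $\epsilon\ge0$ and $0\le\delta<1$, and write $r=e^\epsilon\ge1$. Inputs that differ in one coordinate are adjacent. A mechanism is *private* [5] if

$$\Pr(W\in S\mid d)\le r\Pr(W\in S\mid d')+\delta$$

for all $S\subseteq\mathbb Z$ and all adjacent $d,d'$, in either order.

## 3 Minimum Cover

### 3.1 A bound at each threshold

The bound is Valech's, and we include its proof. Suppose a private mechanism gives an event probabilities $u$ and $v$ on adjacent inputs. The event and its complement give $u\le rv+\delta$ and $1-v\le r(1-u)+\delta$. Hence $u\le T(v)$, where

$$T(v)=\min\Bigl\{rv+\delta,\ \ 1-\frac{1-\delta-v}{r},\ \ 1\Bigr\},\qquad 0\le v\le1 .$$

Put $G_{-1}=0$ and $G_j=T(G_{j-1})$ for $j\ge0$. The map $T$ is nonnegative and nondecreasing, so the sequence $G$ is nondecreasing.

Fix an integer $0\le y<K$. Every feasible private mechanism satisfies

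$$\Pr(W\le y\mid d)\le G_{y-q}\qquad\text{whenever } q\le y+1. \tag{1}$$

Use downward induction on $q$. At $q=y+1$ the probability is zero because $W\ge q$. At $q\le y$, some adjacent input has count $q+1$, so the probability is at most $T(G_{y-q-1})=G_{y-q}$.

### 3.2 A change of seed

The steward draws a seed $V$ uniformly from $[0,1)$ and serves a total of $W^\star=w_q(V)$, where

$$z(v)=\min\{j\ge0: v<G_j\},\qquad w_q(v)=\min\{q+z(v),\,K\},$$

and $\min\emptyset=\infty$. Let $U^\star=W^\star-q$. We have

$$\Pr(z(V)\le j)=\Pr(V<G_j)=G_j, \tag{2}$$

so this is the mechanism of [8], in the sampling form suggested there. The definition includes $\delta=0$, where $G$ vanishes and $W^\star=K$.

**Theorem 1** (Minimum standby service; Valech [8]). *Let $\epsilon\ge0$, $0\le\delta<1$ and $B\ge K$, with standby staffing unconstrained. Then $W^\star$ is feasible and private. For every feasible private mechanism $W$, every input $d$ and every threshold $y$,*

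$$\Pr(W\le y\mid d)\le\Pr(W^\star\le y\mid d).$$

*Hence, at each input, $U^\star$ has the smallest upper tails among these mechanisms, and the smallest expected loss for every nondecreasing loss function.*

*Proof.* **Privacy.** On $[0,1-\delta]$, the map $T$ is the minimum of two lines with slopes $r$ and $1/r$, and it rises from $T(0)=\delta$ to $T(1-\delta)=1$. It is thus an increasing bijection from $[0,1-\delta)$ onto $[\delta,1)$ that multiplies lengths by a factor between $1/r$ and $r$.

Let $0\le v<1-\delta$ and $j\ge0$. Since $G_j=T(G_{j-1})$, we have $T(v)<G_j$ exactly when $v<G_{j-1}$. Neither holds at $j=0$. Therefore $z(T(v))=z(v)+1$, with infinite values allowed, and

$$w_q(T(v))=w_{q+1}(v)\qquad(0\le q<K). \tag{3}$$

Fix any event $S$, and let $A$ be the set of seeds $v\in[0,1-\delta)$ with $w_{q+1}(v)\in S$. This is a finite union of intervals. By (3), $T(A)$ is exactly the set of seeds in $[\delta,1)$ that $w_q$ sends into $S$. At each count, the seeds left out have length $\delta$. Writing $P_q$ for the law of $w_q(V)$ and $|\cdot|$ for length, we get

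$$
\begin{aligned}
P_q(S)&\le |T(A)|+\delta\le r|A|+\delta\le rP_{q+1}(S)+\delta,\\
P_{q+1}(S)&\le |A|+\delta\le r|T(A)|+\delta\le rP_q(S)+\delta.
\end{aligned}
$$

Adjacent inputs have consecutive counts, so $W^\star$ is private.

**Optimality.** The mechanism is feasible because $q\le W^\star\le K\le B$. Totals are integers, so it suffices to consider integer thresholds. For $q\le y<K$, equation (2) shows that $W^\star$ attains (1). For $y<q$, every feasible mechanism gives probability zero. For $y\ge K$, $W^\star$ gives probability one.

Taking complements yields $\Pr(U^\star\ge k)\le\Pr(U\ge k)$ at each input and for every $k$. The claim for a nondecreasing loss $\ell$ follows from

$$\mathbb E\,\ell(U)=\ell(0)+\sum_{k\ge1}\bigl(\ell(k)-\ell(k-1)\bigr)\Pr(U\ge k).\qquad∎$$

## 4 A Finite Example

Take $K=4$, $r=2$ and $\delta=0.2$. The terms $G_0,\dots,G_3$ are $0.2,\ 0.6,\ 0.9,\ 1$. Table 1 shows the pairing between a batch with one taker and a batch with none. It is an illustration and plays no part in the proof.

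**Table 1:** Seeds paired by $T$. The unpaired seeds at each count have total length $0.2$.

| Total | Seeds at $q=1$ | Seeds at $q=0$ | Length factor |
|---|---|---|---|
| 0 | – | $[0,\,0.2)$ | unpaired |
| 1 | $[0,\,0.2)$ | $[0.2,\,0.6)$ | $2$ |
| 2 | $[0.2,\,0.6)$ | $[0.6,\,0.9)$ | $3/4$ |
| 3 | $[0.6,\,0.8)$ | $[0.9,\,1)$ | $1/2$ |
| 3 | $[0.8,\,0.9)$ | – | unpaired |
| 4 | $[0.9,\,1)$ | – | unpaired |

The example shows why seeds are easier to compare than totals. The usual argument for truncated geometric noise bounds probability ratios on the common support and charges the remaining outputs to $\delta$ [2]. That argument fails here. Total 3 has probabilities $0.3$ and $0.1$, whose ratio exceeds $r$. Only part of that output's probability should be charged to $\delta$. Cutting the seed interval at $1-\delta$ selects this part without identifying the output to which it belongs.

## 5 Related Work and Scope

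The theorem, the mechanism, its uniform sampler and the bound (1) are due to Valech [8]. Our contribution is the privacy proof through (3). The sequence $G$ appeared earlier as the optimal release probability in partition selection, in the work of Desfontaines et al. [3]. D'Oliveira, Médard, and Sadeghi iterate the same binary constraints along paths of datasets [4]. Both problems have a binary output, so the passage from thresholds to arbitrary events does not arise. Case, Honaker, and Movahedi construct one-sided noise laws [2], and Xiao et al. optimize such laws under moment and magnitude constraints [9].

The closest earlier argument we know is Lemma 1 of Gu et al. [6]. For $\delta=0$, they apply $T$ to a cumulative distribution function and show that each mass changes by a factor between $1/r$ and $r$. Our length comparison rests on the same fact about slopes. For $\delta>0$, their arXiv version adds $\delta$ to the pure-privacy map and caps the result at one. That map differs from $T$ and cannot be used for Theorem 1. With the parameters of Section 4 its iterates are $0.2,\ 0.6,\ 1$. Total 3 would then have probability $0.4>\delta$ at $q=1$ and probability zero at $q=0$.

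Awan and Vadhan construct continuous noise laws from the same recurrence, for general tradeoff functions, and sample them by inversion [1, Lemma 3.6 and Proposition F.6]. The identity $z(T(v))=z(v)+1$ is a discrete quantile form of that recurrence. For $\delta>0$, shifting and rounding their noise is another route to the privacy of $W^\star$. It places the work inside their construction and its privacy theorem [1, Theorem 3.9], neither of which we need.

Pairing random draws that produce equal outputs is the randomness alignment method of Zhang and Kifer [10]. Setting aside mass $\delta$ on each side and comparing the rest within a factor $r$ is a standard view of approximate privacy; see Kairouz, Oh, and Viswanath [7]. Here the threshold bound supplies both the alignment and the mass to set aside.

The proof concerns one batch and an observer who sees only the stock counts, as in the original theorem. We do not revisit the roster formula or the audit of standby records in [8].

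## 6 Conclusion

One map proves both parts of the minimum cover theorem. Applied to probabilities, it limits how often any feasible private mechanism can publish a small total. Applied to seeds, it shows that the mechanism meeting those limits is private.

## References

[1] Jordan Awan and Salil Vadhan. 2023. Canonical Noise Distributions and Private Hypothesis Tests. *The Annals of Statistics* 51, 2 (2023), 547–572. arXiv:2108.04303.

[2] Benjamin M. Case, James Honaker, and Mahnush Movahedi. 2021. The Privacy-preserving Padding Problem: Non-negative Mechanisms for Conservative Answers with Differential Privacy. arXiv:2110.08177.

[3] Damien Desfontaines, James Voss, Bryant Gipson, and Chinmoy Mandayam. 2022. Differentially Private Partition Selection. *Proceedings on Privacy Enhancing Technologies* 2022, 1 (2022), 339–352. https://doi.org/10.2478/popets-2022-0017

[4] Rafael G. L. D'Oliveira, Muriel Médard, and Parastoo Sadeghi. 2021. Differential Privacy for Binary Functions via Randomized Graph Colorings. arXiv:2102.05172.

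[5] Cynthia Dwork and Aaron Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4 (2014), 211–407.

[6] Yuzhou Gu, Ziqi Zhou, Onur Günlü, Rafael G. L. D'Oliveira, Parastoo Sadeghi, Muriel Médard, and Rafael F. Schaefer. 2023. Generalized Rainbow Differential Privacy. arXiv:2309.05871.

[7] Peter Kairouz, Sewoong Oh, and Pramod Viswanath. 2017. The Composition Theorem for Differential Privacy. *IEEE Transactions on Information Theory* 63, 6 (2017), 4037–4049.

[8] Lenora S. Valech. 2026. Cover Traffic Under Exact Stock Reconciliation. Preprint, November 20, 2026. capstract:2611.00064v1.

[9] Hanshen Xiao, Jun Wan, Elaine Shi, and Srinivas Devadas. 2025. One-Sided Bounded Noise: Theory, Optimization Algorithms and Applications. In *Proceedings of the ACM SIGSAC Conference on Computer and Communications Security*. 4214–4228. https://doi.org/10.1145/3719027.3765110

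[10] Danfeng Zhang and Daniel Kifer. 2017. LightDP: Towards Automating Differential Privacy Proofs. In *Proceedings of the 44th ACM SIGPLAN Symposium on Principles of Programming Languages*. arXiv:1607.08228.
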